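# Energy diffusion and energy drift for the collisional Störmer–Verlet method with one degree of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time energy error of the deterministic Störmer–Verlet method with elastic collisions, for a particle with one degree of freedom bouncing on a wall. This includes radial motion in a central field inside or outside a ball. The error is governed by an explicit function $K$ of the energy. Suppose that the initial state has a density. Where $|K+2|>5/2$, we prove that the numerical energy, observed on the time scale $h^{-2}$ and stopped on leaving a compact energy interval, converges in law to a nondegenerate diffusion as the step $h$ tends to zero, and we identify the generator. The exact motion is periodic and the method adds no noise. Where $-4<K<-2$, a positive fraction of initial states instead gain energy steadily, with an error of order one by time $O(h^{-1})$. No shorter time scale is possible in a bounded smooth domain of any dimension.

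## 1 Introduction

Long molecular simulations rely on the near-conservation of energy by symplectic integrators. For a smooth Hamiltonian, the Störmer–Verlet method with step $h$ keeps the energy error of a bounded orbit at $O(h^2)$ for longer than any power of $1/h$ [12]. The proof needs smoothness, whereas many models contain hard walls or hard cores. In this article we determine, for a class of such models, what replaces near-conservation.

Let $G\subset\mathbb R^d$ have a smooth boundary with outward unit normal $n_G$, and consider the collisional Hamiltonian dynamics
$$
\dot Q=P,\quad \dot P=-\nabla U(Q)\ \text{ in } G,\qquad P^+=P^--2(P^-\cdot n_G)\,n_G\ \text{ on }\partial G. \tag{CHD}
$$
The collisional Störmer–Verlet method [BA$_c$B] consists of a half kick by the force, a free flight of duration $h$ with exact reflections, and a second half kick. It is reversible and volume preserving, and it is symplectic wherever it is smooth. A collision at time $\tau$ into a step changes the energy by an amount proportional, at leading order, to $\tau-h/2$. The question is how these changes accumulate.

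### 1.1 Motivation and related work

**Confined Langevin dynamics.** Leimkuhler, Sharma and Tretyakov [16] found that stochastic splittings built on [BA$_c$B] show second-order weak accuracy, because $\tau-h/2$ nearly vanishes on average. In their Appendix A they observed a second-order mean energy error for the deterministic method with random initial data, and they proposed analysing that setting. Without a thermostat, nothing refreshes the successive values of $\tau$, and their correlations decide the long-time behaviour.

**Molecular dynamics.** Houndonougbo, Laird and Leimkuhler [14] computed the error of a single collision for the impact oscillator studied here. They also reported poor energy conservation for hard-core fluids. Corrected methods were developed in [3, 14].

**Geometric integration.** Tao and Jin [20] constructed symplectic splittings for discontinuous potentials and pointed out the lack of a long-time theory. For a smooth reversible method that is not symplectic, arguments and experiments in [13] indicate both linear and random-walk growth of the energy error.

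**Deterministic diffusion.** Our analysis leads to the sawtooth map, studied in [4, 5, 19]. The closest rigorous work is that of De Simoi and Dolgopyat [9] on piecewise smooth Fermi–Ulam models. They derived a sawtooth normal form at high energy, with diffusive behaviour in the hyperbolic case and accelerating orbits in some elliptic cases. Their sawtooth parameter is constant. Ours depends on the energy and changes by order one during the diffusion.

We use standard pairs and a martingale problem, following [6, 10, 11]. The principle that Liouville's theorem determines the drift from the diffusion coefficient is classical [17]. The accelerator modes behind our second theorem go back to Chirikov [7].

### 1.2 Contributions and overview

Let $T$ be the exact time between collisions, $v$ the impact speed, and $g$ the inward derivative of $U$ at the wall. The relevant parameter is $K=-2g\,dT/dv$. Table 1.1 summarizes the results.

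*Table 1.1. One degree of freedom, initial state with a density.*

| Setting | Energy error | Time to reach order one |
|---|---|---|
| No collisions [12] | $O(h^2)$ | beyond every power of $1/h$ |
| $\lvert K+2\rvert>5/2$ (Theorem 3.1) | diffusion | $h^{-2}$ |
| $-4<K<-2$ (Theorem 3.2) | steady drift, with positive probability | $h^{-1}$ |

We know of no earlier limit theorem for the energy of this method. Both regimes occur for potentials used as test problems in [16].

The main difficulty is the drift of the limiting diffusion. There are of order $h^{-2}$ collisions, so the mean energy change per collision must be known to accuracy $o(h^2)$. Comparison with a sawtooth map of fixed parameter gives only $O(h^2)$, up to logarithms. The missing term is a linear response, which discontinuous maps need not have [15], and we do not know whether our diffusion coefficient is differentiable.

We avoid computing this term. Reversibility shows that, in a suitable coordinate, the mean changes cancel when summed over neighbouring energy levels (Lemma 4.8). A coupling argument then shows that the orbit carries out this averaging itself (Lemma 4.9).

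Section 2 gives assumptions and examples. Section 3 states the results and derives the map between successive collisions. The two theorems are proved in Section 4, and Section 5 records what remains open.

## 2 Preliminaries

**Notation.** We write $\mathbb I=(-\frac12,\frac12)$ and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The positive constants $C,c$ may change from line to line. They do not depend on $h$, on the number of steps, or on the standard pairs of Section 4. The step $h$ is always sufficiently small.

We place the wall at $q=0$ and consider, for $q\ge0$,
$$
H(q,p)=\tfrac12p^2+U_0(q)+U(q),\qquad U_0(0)=U(0)=0. \tag{2.1}
$$
The part $U_0$ will be integrated exactly. It is zero for (CHD) on a half-line, and it is the centrifugal potential in radial problems.

**Assumption 2.1.** For every $E$ in an open interval $J\subset(0,\infty)$, the exact solution leaving the wall with speed $v=\sqrt{2E}$ returns to it after a finite time $T(E)$. The potentials $U_0,U$ are $C^\infty$ on an open set containing all positions of these orbits.

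**Assumption 2.2.** $J_0$ is an open interval with compact closure in $J$. The initial state $(Q_0,P_0)$ has a probability density, independent of $h$, which vanishes outside the union of the above orbits with energies in $J_0$.

The return to the wall is transversal, so $T$ is smooth. We define
$$
g=U'(0),\qquad K(E)=-2g\frac{dT}{dv}=-2g\sqrt{2E}\,T'(E). \tag{2.2}
$$

### 2.1 Examples

**Example 2.1.** For $U=q^2/2$ on $(1,\infty)$, as in [16, Experiment 5.2], we have $T=2\arctan v$ and $K=-4/(1+v^2)$. Thus $-4<K<-2$ for $0<v<1$. More generally, if $U_0=0$ and $g>0$, then $K=-4+4U''(0)v^2/g^2+O(v^4)$. The same regime therefore occurs at all small energies whenever $U''(0)>0$.

Next let $G$ be the inside or outside of a ball in $\mathbb R^d$ centred at the origin, and let the potential be radial. Kicks, free flights and reflections all conserve the angular momentum $\mathsf L=|q\wedge p|$. For fixed $\mathsf L$, the distance to the wall is governed by (2.1), with $U_0$ equal to $\mathsf L^2/(2|q|^2)$ up to a constant. The method [BA$_c$B] reduces exactly to (3.1) below, so our results apply conditionally on $\mathsf L$.

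**Example 2.2.** Take $U=-\omega^2|q|^2/2$ in the ball of radius $r_0$, as in [16, Experiment 5.4]. With $u=v/(\omega r_0)$ and $l=\mathsf L/(\omega r_0^2)>0$,
$$
\omega T=\frac12\log\frac{(1+u)^2+l^2}{(1-u)^2+l^2},\qquad K=-2\frac{d(\omega T)}{du}.
$$
As $l\to0$, $K\to-4/(1-u^2)$. Hence $|K+2|>5/2$ on any given compact subinterval of $\frac13<u<1$ or $1<u<3$ once $l$ is small.

**Example 2.3.** The relative motion of two oppositely charged hard spheres has $G=\{|q|>1\}$ and $U=-1/|q|$. Let $0<\mathsf L^2<2$. Then $T$ is the Kepler period minus the time the ellipse spends in the unit ball, and the latter is smooth across the escape energy. So $K\to-\infty$ there, and $|K+2|>5/2$ for all sufficiently weakly bound orbits.

### 2.2 The sawtooth map

For $a=K+2$, the sawtooth map is the recursion
$$
x_{n+1}=ax_n-x_{n-1}-b_n, \tag{2.3}
$$
where $b_n$ is the integer for which $x_{n+1}\in\mathbb I$. Up to null sets, it is a bijection of $\mathbb I^2$ preserving Lebesgue measure. We write $\bar{\mathbb P}_a,\bar{\mathbb E}_a$ for the resulting stationary process, and set
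$$
\sigma^2(K)=\sum_{n\in\mathbb Z}\bar{\mathbb E}_a[x_0x_n]. \tag{2.4}
$$
If $|a|>2$, write $a=\lambda+\lambda^{-1}$ with $|\lambda|>1$. For a bounded sequence $(b_j)_{j\in\mathbb Z}$, the only bounded solution of (2.3) is given by the linear code of [19]:
$$
x_n=\frac1{\lambda-\lambda^{-1}}\sum_j\lambda^{-|n-j|}b_j. \tag{2.5}
$$
The coefficients in (2.5) sum to $1/K$. The condition $|K+2|>5/2$ is equivalent to $|\lambda|>2$.

## 3 The numerical method

Let $\mathsf B_t(q,p)=(q,p-tU'(q))$, and let $\mathsf A_t$ be the flow of $p^2/2+U_0$ with reflection at the wall. The method is
$$
(Q_{i+1},P_{i+1})=\mathsf B_{h/2}\circ\mathsf A_h\circ\mathsf B_{h/2}(Q_i,P_i). \tag{3.1}
$$
We write $H_i=H(Q_i,P_i)$.

### 3.1 Diffusion and drift of the energy

**Theorem 3.1.** *Let Assumptions 2.1–2.2 hold, and let $|K+2|>5/2$ on $J$. Then (2.4) converges absolutely for these values of $K$, and*
$$
D(E)=4g^2E\,\sigma^2(K(E))
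$$
*is positive and continuous on $J$. As $h\to0$, the process $t\mapsto H_{\lfloor t/h^3\rfloor}$, stopped when it first leaves $J_0$, converges in law in Skorokhod space to the diffusion with generator*
$$
\frac1{T(E)}\frac{d}{dE}\Big(D(E)\frac d{dE}\Big), \tag{3.2}
$$
*started from the law of $H_0$ and stopped when it leaves $J_0$. Wherever $K(E)$ is an integer, $D(E)=g^2E/3$.*

The diffusion $\mathcal H$ with generator (3.2) is defined without differentiating $D$. Let $\mathcal S'=1/D$. Then $\mathcal S(\mathcal H)$ solves
$$
d\,\mathcal S(\mathcal H)=\sqrt{2/(T(\mathcal H)D(\mathcal H))}\;dW \tag{3.3}
$$
for a Wiener process $W$. A one-dimensional driftless equation with a continuous positive coefficient has a unique solution in law up to exit from a compact interval, given by a time change of $W$.

**Theorem 3.2.** *Let Assumptions 2.1–2.2 hold, and let $-4<K<-2$ on $J$. There are $p_*,C>0$ such that, for small $h$ and each $b\in\{-1,1\}$, the following holds with probability at least $p_*$: for all $i$ up to the first exit of $H_i$ from $J_0$,*
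$$
\big|T(H_i)^2-T(H_0)^2-2b\,h^2i\big|\le Ch.
$$
*On this event the exit occurs at a time $ih=O(h^{-1})$.*

Since $T$ is monotone, one sign of $b$ gives heating and the other cooling.

### 3.2 A bound in any dimension

The time scale of Theorem 3.2 is the shortest possible. The next proposition also confirms the second-order mean error observed in [16], in smooth domains and for initial densities that depend only on the energy. Its proof combines the Lyapunov function of [16, Proposition 3.1] with a volume-preservation argument familiar from hybrid Monte Carlo [2].

**Proposition 3.1.** *Let $G\subset\mathbb R^d$ be bounded with $C^\infty$ boundary, let $U\in C^3(\bar G)$ and $H=|p|^2/2+U$, and fix $E_*$. There are $C,c>0$ such that, for almost every initial state with $H_0\le E_*$, the method [BA$_c$B] satisfies*
$$
|H_i-H_0|\le Ch(1+t),\qquad t=ih\le c/h.
$$
*If the initial density is $\rho(H)$, with $\rho\in C_c^1((-\infty,E_*))$, then $|\mathbb E(H_i-H_0)|\le C_\rho h^2(1+t)^2$ for the same times.*

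*Proof.* The billiard flow in $G$ is defined almost everywhere and preserves volume [8, Chapter 6]. Suppose that $H_j\le E_*+1$ for $j<i$, so that the momenta are bounded. Let $u(s)$ be the potential energy during the free flight of step $j$, and let $m_j$ be the total size of the momentum jumps in that flight. Direct calculation gives
$$
H_{j+1}-H_j=\int_0^h\Big(\frac h2-s\Big)\,du'(s)+\frac{h^2}8\big(|\nabla U(Q_{j+1})|^2-|\nabla U(Q_j)|^2\big).
$$
The jumps of $u'$ total at most $Cm_j$. Between jumps $u''=p^\top\nabla^2U\,p$, and this varies by at most $C(h+m_j)$ over the step. Hence $|H_{j+1}-H_j|\le C(h^3+hm_j)$.

Extend $n_G$ smoothly to $\bar G$. The bounded quantity $n_G(q)\cdot p$ drops by $m_j$ at the collisions of step $j$, and otherwise changes by $O(h)$ per step. Therefore $\sum_{j<i}m_j\le C(1+t)$. The first bound follows by induction if $c$ is small.

For the second bound, let $F(E)=-\int_E^\infty\rho$. Volume preservation gives $\int(F(H_i)-F(H_0))\,dq\,dp=0$. The Taylor remainder $F(H_i)-F(H_0)-\rho(H_0)(H_i-H_0)$ vanishes unless $\min(H_0,H_i)\le E_*$. In that case the first bound, applied forwards or backwards, shows that the remainder is $O(h^2(1+t)^2)$ and that $H_0\le E_*+1$. Integrating proves the claim. ∎

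### 3.3 The collision map

We return to (3.1) and suppose that $K\ne0$ on $J$. Let $\mathcal E$ be the inverse function of $T$, and put
$$
V(Y)=\sqrt{2\mathcal E(Y)},\qquad a(Y)=2+K(\mathcal E(Y))=2-2g/V'(Y).
$$
Fix compact intervals $\mathcal Y_0,\mathcal Y$ with $T(\bar J_0)\subset\operatorname{int}\mathcal Y_0$, $\mathcal Y_0\subset\operatorname{int}\mathcal Y$ and $\mathcal Y\subset T(J)$. Fix an integer $b_*\ge2+\max_{\mathcal Y}|a|$, and set $R=2b_*+2$ and $\mathbb I_R=[-R,R]$.

A collision at time $\tau$ into a step has *phase* $\tau/h-\frac12$. A *flight* is the part of a numerical orbit between two consecutive collisions. Its *label* is $(k,y,x)$, where $k$ is the number of grid states $(Q_i,P_i)$ it contains, and $y,x$ are its initial and final phases. We call $k$ the *cell*. We consider only flights that start with energy in a fixed compact subinterval of $J$ containing $\mathcal E(\mathcal Y)$ in its interior.

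**Proposition 3.2.** *Under Assumption 2.1, the following hold for cells with $hk\in\mathcal Y$.*

*(i) For $(y,x)\in\mathbb I^2$, exactly one flight has label $(k,y,x)$. At its grid states, $H=\mathcal E(hk)+O(h)$.*

*(ii) For integers $|b|\le b_*$ there are functions*
$$
X_{k,b}(y,x)=a(hk)x-y-b+h\,e_b(hk,y,x)+O(h^2)\quad\text{in }C^2(\mathbb I_R^2), \tag{3.4}
$$
*with $e_b$ smooth and independent of $h$. For $(y,x)\in\mathbb I^2$, at most one $b$ has $X_{k,b}(y,x)\in\mathbb I$, and at least one has $X_{k,b}(y,x)\in\bar{\mathbb I}$. If $X_{k,b}(y,x)\in\mathbb I$, the next flight has label $(k+b,x,X_{k,b}(y,x))$.*

*(iii) There is a measure $\mu$ on labels whose density on cell $k$ is the restriction of a function equal to $|\mathcal E'(hk)|+O(h)$ in $C^1(\mathbb I_R^2)$. For any sequence of such cells, the orbits that visit $k_0,\dots,k_n$ in order have the same $\mu$-measure as those that visit $k_n,\dots,k_0$.*

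*(iv) Under Assumption 2.2, the law of the label of the flight containing $(Q_0,P_0)$ is within $o(1)$ in total variation of a mixture of uniform laws on squares $\{k\}\times\mathbb I^2$ with $hk\in\mathcal Y_0$.*

*Proof.* Modify the potentials away from the orbits considered so that they are smooth and compactly supported on $\mathbb R$, and remove the wall. Let $\phi_t$ and $\phi^0_t$ be the flows of $H$ and $p^2/2+U_0$, and let $\Phi_h=\mathsf B_{h/2}\circ\phi_h^0\circ\mathsf B_{h/2}$.

By backward error analysis [12, Chapter IX], there is a smooth function $H^{(2)}$ such that the flow $\tilde\phi_t$ of $H+h^2H^{(2)}$ satisfies $\Phi_h=\tilde\phi_h+O(h^5)$. This holds locally uniformly, with all derivatives in $(q,p)$. Hence $\Phi_h^j=\tilde\phi_{jh}+O(h^4)$ in the same sense for bounded $jh$.

A flight with label $(k,y,x)$, initial speed $v^+$ and final speed $v^-$ satisfies $\Psi(0,v^+)=(0,-v^-)$, where
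$$
\Psi=\phi^0_{h(1/2+x)}\circ\mathsf B_{h/2}\circ\Phi_h^{k-1}\circ\mathsf B_{h/2}\circ\phi^0_{h(1/2-y)}.
$$
This formula makes sense for $(y,x)$ in any fixed bounded set. Up to $O(h^4)$, $\Psi$ depends smoothly on $h$, $Y=hk$, $y$ and $x$. To first order,
$$
\Psi=\mathsf B_{-hx}\circ\phi_{Y+h(x-y)}\circ\mathsf B_{hy}+O(h^2).
$$
At $v=V(Y)$, the position component of $\phi_Y(0,v)$ has $v$-derivative $V/V'\neq0$. For $Y$ in a neighbourhood of $\mathcal Y$, the implicit function theorem therefore gives a locally unique solution
$$
\begin{aligned}
v^+(k,y,x)&=V(Y)+h\big(V'(Y)(x-y)+gy\big)+h^2w^+(Y,y,x)+O(h^3),\\
v^-(k,y,x)&=V(Y)+h\big(V'(Y)(x-y)-gx\big)+h^2w^-(Y,y,x)+O(h^3).
\end{aligned}\tag{3.5}
$$
Here $w^\pm$ are smooth, and the remainder bounds hold for all derivatives in $(y,x)$.

The wall-free numerical orbit from $(0,v)$ stays within $O(h)$ of the exact one in position and momentum. The exact arc is positive between its endpoints and transversal at both. So the numerical orbit has a single zero near time $T(v^2/2)$, within $O(h)$ of it, and is positive before that zero. Flights thus correspond exactly to the solutions (3.5), which proves (i).

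Reflection preserves the speed, so consecutive flights satisfy $v^+(k+b,x,x')=v^-(k,y,x)$. By (3.5), this forces $b$ to be bounded. Dividing by $hV'(Y)$ and solving for $x'$ gives (3.4), and phases in $\bar{\mathbb I}$ then force $|b|\le b_*$. Every flight has exactly one next collision, so (ii) follows.

Define $\mu$ as $h^{-2}$ times the area occupied by the first grid states of the flights. Since (3.1) preserves area, $\mu$ is preserved on passing to the next flight, and it can equally be computed from the last grid states. Reversal of the momentum exchanges first and last states, so it also preserves $\mu$, and it reverses orbits. The area element of the first grid states is $hv^+\,dy\,dv^+$. The density of $\mu$ is therefore $h^{-1}v^+|\partial_xv^+|=V|V'|+O(h)$, which proves (iii).

For (iv), approximation in $L^1$ reduces the claim to a continuous initial density $\rho$ with compact support in $\{q>0,\ H\in J_0\}$. The label then has density $h^2\sum\rho$ with respect to $\mu$, where the sum runs over the grid states of the flight. The Riemann sum $h\sum\rho$ equals the time integral of $\rho$ along the exact orbit of energy $\mathcal E(hk)$, up to a uniform $o(1)$. Summing this error over the $O(1/h)$ cells proves (iv). ∎

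## 4 Proofs

### 4.1 Proof of Theorem 3.1

We follow the cells $k_n$ of successive flights. Lemmas 4.1–4.3 show that their law is stable under perturbation and has short memory. Lemmas 4.4–4.6 treat the sawtooth map with fixed parameter. Lemmas 4.7–4.9 estimate the increments for the numerical method, and a martingale argument completes the proof.

#### 4.1.1 Standard pairs

Let $\mathcal A=a(\mathcal Y)$, and fix $\Lambda$ with $2<\Lambda<\min_{\mathcal A}|a|-\frac12$. A *system* is a family $X_{k,b}$, for $k\in\mathbb Z$ and $|b|\le b_*$, with two properties:

- $X_{k,b}$ is within $\varepsilon_0$ in $C^2(\mathbb I_R^2)$ of $a_kx-y-b$, for some $a_k\in\mathcal A$. Here $\varepsilon_0$ is a small fixed constant.
- For $(y,x)\in\mathbb I^2$, at most one $b$ has $X_{k,b}(y,x)\in\mathbb I$, and at least one has $X_{k,b}(y,x)\in\bar{\mathbb I}$.

A system generates orbits $(k_n,x_{n-1},x_n)$ with *increments* $b_n=k_{n+1}-k_n$, as in Proposition 3.2(ii). The *frozen system* with parameter $a\in\mathcal A$ has $X_{k,b}=ax-y-b$. The *Verlet system* is (3.4), extended to cells with $hk\notin\mathcal Y$ by any frozen system.

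A *standard pair* $\ell=(k,\gamma,I,\varphi)$ consists of:

- a cell $k$;
- a $C^2$ curve $\gamma:\mathbb I_R\to\mathbb I_R$ with $|\gamma'|\le\frac12$ and $|\gamma''|\le1$;
- a nonempty open interval $I\subset\mathbb I$ with $\gamma(I)\subset\mathbb I$;
- a positive $C^1$ weight $\varphi$ on $\mathbb I_R$ with $|(\log\varphi)'|\le1$.

It represents the law of $(k,\gamma(x),x)$ when $x\in I$ has density proportional to $\varphi$. We write $\mathbb P_\ell,\mathbb E_\ell$ for orbits started from this law, and $|\ell|=|I|$. The pair is *full* if $I=\mathbb I$.

For each $b$, the function $\xi(x)=X_{k,b}(\gamma(x),x)$ satisfies $\Lambda\le|\xi'|\le C$ and $|\xi''|\le2$. By the choice of $R$, its range contains $\mathbb I_R$. Set
$$
\hat\gamma=\xi^{-1}|_{\mathbb I_R},\qquad \hat I=\mathbb I\cap\hat\gamma^{-1}(I),\qquad\hat\varphi=(\varphi\circ\hat\gamma)\,|\hat\gamma'|. \tag{4.1}
$$
Then $1/C\le|\hat\gamma'|\le1/\Lambda$, $|\hat\gamma''|\le\frac14$ and $|(\log\hat\varphi)'|\le1$. If $\hat I$ is nonempty, $(k+b,\hat\gamma,\hat I,\hat\varphi)$ is a standard pair, called a *successor* of $\ell$. It is the conditional law of the next state given $b_0=b$.

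Consequently, the conditional law of the state given $k_0,\dots,k_n$ is a standard pair $\ell_n=(k_n,\gamma_n,I_n,\varphi_n)$, and $(\ell_n)$ is a Markov chain.

**Lemma 4.1.** *There is $\theta\in(0,1)$ such that, in every system,*
$$
\mathbb E_\ell|\ell_n|^{-1}\le\theta^n|\ell|^{-1}+C,\qquad \mathbb P_\ell\big(\operatorname{dist}(x_n,\partial I_n)\le r\big)\le Cr/|\ell|.
$$

*Proof.* The intervals $\hat\gamma(\hat I)$ partition $I$ up to a finite set. Any that does not share an endpoint with $I$ gives a full successor, and so has length at least $1/C$. A sufficiently short pair therefore has at most two successors.

A successor has probability at most $e^{|I|}|\hat I|/(\Lambda|I|)$. Hence $\mathbb E_\ell|\ell_1|^{-1}\le2e^{|I|}/(\Lambda|I|)\le\theta/|I|$ when $|I|$ is below a fixed threshold. Above the threshold, this expectation is at most $C$. Iteration gives the first bound. The second follows because the conditional density of $x_n$ is at most $e/|\ell_n|$. ∎

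Define a distance between pairs, ignoring their cells, by
$$
d(\ell,\tilde\ell)=\|\gamma-\tilde\gamma\|_{C^1(\mathbb I_R)}+\operatorname*{osc}_{\mathbb I_R}\log(\varphi/\tilde\varphi)+|\inf I-\inf\tilde I|+|\sup I-\sup\tilde I|.
$$
It is bounded. Any word of $n$ increments, whether or not it can occur, determines curves $\gamma_j$ and weights $\varphi_j$ through (4.1). It also determines *backward orbits*
$$
z_n(s)=s,\qquad z_{j-1}(s)=\gamma_j(z_j(s)),\qquad s\in\mathbb I_R.
$$
A backward orbit is a true orbit from $\ell$ with the given increments exactly when $z_0\in I$ and $z_1,\dots,z_n\in\mathbb I$.

**Lemma 4.2.** *Consider two systems and two pairs with $d(\ell,\tilde\ell)\le\delta$. Suppose that $\|X_{k+i,b}-\tilde X_{\tilde k+i,b}\|_{C^1}\le\eta$ for $|i|\le b_*n$ and all $b$.*

*(a) Along any word of length $n$, for $0\le j\le n$,*
$$
\|\gamma_j-\tilde\gamma_j\|_{C^1}+\|z_j-\tilde z_j\|_\infty\le r_j:=C\big((2/3)^j\delta+\eta\big).
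$$

*(b) If $\eta=0$, then $\operatorname{osc}\log(\varphi_n/\tilde\varphi_n)\le Ce^{-cn}$ along any such word.*

*(c) The two laws of $(b_0,\dots,b_{n-1})$ differ in total variation by at most $C(\delta+n\eta)/|\ell|$.*

*Proof.* (a) For small $\varepsilon_0$, the bounds on $\xi'$ and $\xi''$ give
$$
\begin{aligned}
\|\gamma_{j+1}-\tilde\gamma_{j+1}\|_\infty&\le\Lambda^{-1}\|\xi-\tilde\xi\|_\infty\le\tfrac12\|\gamma_j-\tilde\gamma_j\|_\infty+\eta,\\
\|\gamma'_{j+1}-\tilde\gamma'_{j+1}\|_\infty&\le\tfrac12\|\gamma'_j-\tilde\gamma'_j\|_\infty+C\|\gamma_j-\tilde\gamma_j\|_\infty+C\eta.
\end{aligned}
$$
These prove the bound for the curves. For the orbits, start from $z_n=\tilde z_n$ and use $|z_{j-1}-\tilde z_{j-1}|\le\frac12|z_j-\tilde z_j|+\|\gamma_j-\tilde\gamma_j\|_\infty$.

(b) We have $\log\varphi_n=\log\varphi(z_0)+\sum_{j=1}^n\log|\gamma_j'(z_j)|$. The term with index $j$ has oscillation at most $C2^{j-n}$, which handles $j\le n/2$. For $j>n/2$, corresponding terms of the two sums differ by at most $Cr_j$.

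(c) Call $x_0\in I$ *safe* if $\operatorname{dist}(x_0,\partial I)>r_0+\delta$ and $\operatorname{dist}(x_j,\partial\mathbb I)>r_j$ for $1\le j\le n$. By Lemma 4.1, unsafe points have probability at most $C(\delta+n\eta)/|\ell|$.

Let $x_0$ be safe, with word $w$. By (a), the point $\tilde x_0=\tilde z_0(x_n)$ belongs to $\tilde I$ and has word $w$ in the second system. For fixed $w$, the map $x_0\mapsto\tilde x_0$ is injective, with Jacobian
$$
\prod_{j=1}^n\frac{|\tilde\gamma_j'(\tilde z_j)|}{|\gamma'_j(z_j)|}=e^{O(\delta+n\eta)}.
$$
The ratio of the normalized densities at $\tilde x_0$ and $x_0$ is at least $1-C(\delta+\eta)/|\ell|$. Thus
$$
\tilde{\mathbb P}_{\tilde\ell}(w)\ge\big(1-C(\delta+n\eta)/|\ell|\big)\,\mathbb P_\ell(w,\ x_0\text{ safe}).
$$
Summing over $w$ proves (c). ∎

When $\eta=0$, the bound in (c) is independent of $n$, so it applies to the whole sequence of increments. In the next lemma, total variation refers to the laws of the sequence of cells.

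**Lemma 4.3.** *In any system, one can assign to each sequence $w=(k_0,\dots,k_n)$ with increments bounded by $b_*$ a pair $\ell^w$ in cell $k_n$, with $|\ell^w|\ge\theta^n$, such that for every $\ell$*
$$
\mathbb E_\ell\,d_{TV}\big(\mathbb P_{\ell_n},\mathbb P_{\ell^{(k_0,\dots,k_n)}}\big)\le Ce^{-cn}/|\ell|.
$$
*In a frozen system, the assignment commutes with translation of the cells.*

*Proof.* Let $m=\lceil\kappa n\rceil$, where $\kappa>0$ is small. Evolve $\gamma\equiv0$ and $\varphi\equiv1$ along $w$ to obtain the curve and weight of $\ell^w$. Take as its interval
$$
I^w=\{s:\ z_j(s)\in\mathbb I\ \text{ for } n-m\le j\le n\}.
$$
If $|I^w|<\theta^n$, use instead the pair $(k_n,0,\mathbb I,1)$.

Define $I'$ by the same formula, using the curves evolved from $\ell$. Then $I_n=\{s\in I':z_{n-m}(s)\in I_{n-m}\}$. The interval $z_{n-m}(I')$ contains $x_{n-m}$ and has length at most $2^{-m}$. By Lemma 4.1, $I_n=I'$ except with probability $C2^{-m}/|\ell|$.

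For $j\ge n-m$, both versions of $z_j$ are monotone, with slopes at least $C^{-m}$ in modulus. By Lemma 4.2(a), they differ by at most $C(2/3)^{n-m}$. Put $\varepsilon_n=C^{m+1}(2/3)^{n-m}$, which is exponentially small if $\kappa$ is small. Each of $I'$ and $I^w$ then contains the points of the other that are farther than $\varepsilon_n$ from its ends.

By Lemma 4.1, $|\ell_n|>4\varepsilon_n+\theta^n$ except with probability $Ce^{-cn}/|\ell|$. Outside the two exceptional events, Lemma 4.2(a,b) gives $d(\ell_n,\ell^w)\le Ce^{-cn}$. Lemma 4.2(c) then bounds the total variation by $Ce^{-cn}/|\ell_n|$. Taking expectations completes the proof. ∎

#### 4.1.2 The frozen systems

All estimates in this part are uniform in $a\in\mathcal A$. Let $\ell_*$ be the full pair with $\gamma(s)=s/\lambda$ and constant weight. It is its own successor for $b=0$.

**Lemma 4.4.** *Given $\varepsilon_1,\delta>0$, there are $n_0$ and $p>0$ with the following property. In a frozen system, every pair with $|\ell|\ge\varepsilon_1$ admits two words of length $n_0$ whose sums differ by one. Each has probability at least $p$ and leads to a full pair within distance $\delta$ of $\ell_*$.*

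*Proof.* A word of length $n_0$ leading to a full pair has probability at least $C^{-n_0}$, so only the existence of the words is needed.

If no successor of $\ell$ is full, there are at most two, and one has length at least $\Lambda|\ell|/2$. Hence a word of bounded length leads to a full pair. For a full pair and $b=0$, the values $\xi(\pm\frac12)$ have opposite signs and modulus at least $\frac34$, so the successor is full. By Lemma 4.2(a,b), a long run of zeros therefore leads to a full pair arbitrarily close to $\ell_*$.

It remains to move such a pair by one cell. Let $x^*$ be the sequence (2.5) for a finite word starting at index $0$, extended by zeros in both directions. For the word $(1,-1,1)$ when $\lambda>2$, and for $(1,1,1)$ when $\lambda<-2$,
$$
\max_j|x_j^*|=\frac{1-|\lambda|^{-1}+|\lambda|^{-2}}{|\lambda|-|\lambda|^{-1}}<\frac12.
$$
The inequality is equivalent to $(|\lambda|-2)(\lambda^2+1)>0$. For the word $(-1,-1)$ when $\lambda<-2$, the maximum is $1/(|\lambda|+1)<\frac12$.

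Append zeros to one of these words until it has large length $n$. Starting from $\ell_*$, its backward orbits are
$$
z_j(s)=x_j^*+\lambda^{j-n}(s-x_n^*).
$$
Let $s\in\mathbb I$. For $j\le n/2$, the second term is $o(1)$ as $n\to\infty$. For $n/2<j<n$, the first term is $o(1)$ and the second has modulus at most $\frac14+o(1)$. So $z_0,\dots,z_{n-1}$ stay a fixed distance inside $\mathbb I$.

By Lemma 4.2(a), the same holds for any full pair sufficiently close to $\ell_*$. The word thus leads to a full pair, and its final zeros bring that pair close to $\ell_*$.

This gives displacement $1$ when $\lambda>2$. When $\lambda<-2$, the two words in succession give displacement $3-2=1$. Using only zeros for the same number of steps gives displacement $0$. ∎

**Lemma 4.5.** *In a frozen system, for every pair $\ell$ and $n\ge1$:*

*(a) the law of $(b_n,b_{n+1},\dots)$ is within $Ce^{-c\sqrt n}/|\ell|$ in total variation of its stationary law;*

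*(b) the laws of $(k_n,b_n,b_{n+1},\dots)$ and $(k_n+1,b_n,b_{n+1},\dots)$ differ in total variation by at most $Cn^{-1/4}/|\ell|$.*

*Proof.* We may take $n$ large. Put $M=\lfloor\sqrt n\rfloor$ and $t_j=M+3Mj$. Let $j_*$ be the largest index with $t_{j_*}\le n$, so that $j_*$ is of order $\sqrt n$.

At each time $t_j\le n$, restart the process from $\ell^w$, where $w$ records the last $M$ steps. Introduce these restarts one at a time, from the last to the first. By Lemmas 4.1 and 4.3, they change the law by at most $C(j_*+1)e^{-cM}/|\ell|$ in total. After this change, the cell and the last $M$ increments at the times $t_j$ form a Markov chain whose transitions commute with translation of the cell.

Consider one transition. Since $|\ell^w|\ge\theta^M$, Lemma 4.1 gives a fixed $\varepsilon_1>0$ such that the pair reached after $M$ steps has length at least $\varepsilon_1$ with probability at least $\frac12$. Apply Lemma 4.4 to that pair, with $\delta$ so small that the bound in Lemma 4.2(c) is at most $\frac1{10}$.

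Let $\pi_*$ be the law of the displacement and the last $M$ increments after $2M-n_0$ steps from $\ell_*$. Conditionally on either word of Lemma 4.4, the law of the next state of the chain is within $\frac1{10}$ of a translate of $\pi_*$. The two translates differ by one cell. With $p'=2p/5$, this has two consequences:

1. From any two states, the laws of the next recorded word have a common part of mass $p'$.
2. Each transition law dominates $\pi+\pi^+$, where $\pi$ is a measure of mass $p'$ and $\pi^+$ is its translate by one cell.

By the first, the word component forgets its starting point with error $(1-p')^{j_*}$. The uniform law on a square is stationary for the increments and is a mixture of full pairs. This proves (a).

For (b) we use the classical device of extracting fair coins (see [18]). By the second consequence, a transition can be generated as follows. With probability $2p'$, draw from $\pi/p'$ and add an independent fair $\{0,1\}$-valued coin to the cell. Otherwise, draw from the normalized remainder.

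By translation invariance, the coins affect only the cell. Conditionally on all other choices, $k_n$ is therefore a translate of a binomial variable with parameters $(N',\frac12)$, where $N'$ is binomial with parameters $(j_*,2p')$. A unit shift changes this conditional law by at most $C(1+N')^{-1/2}$. The expectation of this bound is $O(j_*^{-1/2})$, which proves (b). ∎

By symmetry, $\bar{\mathbb E}_ab_0=0$. Put $\Gamma_j(a)=\bar{\mathbb E}_a[b_0b_j]$ and $\Sigma(a)=\sum_{j\in\mathbb Z}\Gamma_j(a)$.

**Lemma 4.6.** *We have $|\Gamma_j|\le Ce^{-c\sqrt{|j|}}$. The series (2.4) converges absolutely, $\Sigma(a)=K^2\sigma^2(K)>0$, and*
$$
|\Sigma(a)-\Sigma(a')|\le C|a-a'|\big(1+\big|\log|a-a'|\big|\big)^4.
$$
*If $K$ is an integer, then $\sigma^2(K)=1/12$.*

*Proof.* Conditioning on $b_0$ and using Lemmas 4.1 and 4.5(a) gives the decay. Formula (2.5) then gives the convergence of (2.4) and the identity $\Sigma=K^2\sigma^2$.

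Lemma 4.2(c) yields $|\Gamma_j(a)-\Gamma_j(a')|\le C(1+|j|)|a-a'|$. Using this for $|j|\le C(1+|\log|a-a'||)^2$, and the decay for larger $|j|$, gives the modulus of continuity.

Next, $\bar{\mathbb E}_a(k_n-k_0)^2=n\Sigma+O(1)$. Lemma 4.5(b) implies that $\max_k\bar{\mathbb P}_a(k_n-k_0=k)\to0$. The variance is therefore unbounded, so $\Sigma>0$.

The last claim goes back to [4]. For integer $a$ and $n\ge1$, $x_n$ is congruent modulo $1$ to an integer combination of $x_0$ and $x_{-1}$. The coefficient of $x_{-1}$ is $-(\lambda^n-\lambda^{-n})/(\lambda-\lambda^{-1})\ne0$. Hence $x_n$ is independent of $x_0$. ∎

Since $\mathcal Y$ can be taken arbitrarily large inside $T(J)$, this proves the assertions about $D$ in Theorem 3.1.

#### 4.1.3 Increments of the numerical method

From now on, orbits follow the Verlet system unless stated otherwise. Put $N=\lceil\log^3(1/h)\rceil$, so that $e^{-c\sqrt N}$ is smaller than every power of $h$. The notation $\tilde O$ allows factors that are powers of $N$.

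A cell $k$ is *inner* if $\operatorname{dist}(hk,\mathcal Y_0)\le\sqrt h$. A pair is *long* if $|\ell|\ge\theta^N$. By Lemma 4.1, a long pair satisfies
$$
\mathbb E_\ell|\ell_n|^{-1}\le C\qquad(n\ge N). \tag{4.2}
$$
Define
$$
S(Y)=\mathcal S(\mathcal E(Y)),\qquad Z_n=S(hk_n),\qquad f_n=(Z_{n+1}-Z_n)/h.
$$
The variables $f_n$ are bounded. Since $\mathcal E'=-2gV/K$,
$$
D(\mathcal E(Y))=\tfrac12\mathcal E'(Y)^2\,\Sigma(a(Y)),\qquad \mathcal E'(Y)\,S'(Y)\,\Sigma(a(Y))=2. \tag{4.3}
$$
In particular, $S'$ has the modulus of continuity in Lemma 4.6.

**Lemma 4.7.** *Let $\ell$ be a pair in an inner cell $k$, and let $Y=hk$. For $0\le j\le N$,*
$$
|\mathbb E_\ell f_N|+\big|\mathbb E_\ell[f_Nf_{N+j}]-S'(Y)^2\Gamma_j(a(Y))\big|=\tilde O(h)/|\ell|.
$$

*Proof.* For $n\le2N$, we have $f_n=S'(Y)b_n+\tilde O(h)$. Lemma 4.2(c), with $\eta=O(hN)$, replaces the first $2N+1$ increments by those of the frozen system with parameter $a(Y)$, at a cost $\tilde O(h)/|\ell|$. Lemma 4.5(a) then gives the result. ∎

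This estimate of the mean is not sufficient, because over $h^{-2}$ flights it permits a displacement of $Z$ of size $\tilde O(1)$. The next two lemmas gain a power of $h$.

**Lemma 4.8.** *For inner cells $k'<k''$, uniformly in their separation,*
$$
\int_{\{k'\le k_0<k''\}}f_{3N}\,d\mu=\tilde O(h).
$$

*Proof.* Put $n=3N$. Reversing the sequence $(k_0,\dots,k_{2n+1})$ changes the sign of $f_n$. By Proposition 3.2(iii), the integral therefore equals $\frac12(\mathcal J(k'')-\mathcal J(k'))$, where
$$
\mathcal J(k)=\int\big(\mathbf 1_{\{k_{2n+1}\ge k\}}-\mathbf 1_{\{k_0\ge k\}}\big)f_n\,d\mu.
$$
Only the $O(N)$ cells with $|k_0-k|\le b_*(2n+1)$ contribute to $\mathcal J(k)$. With $Y=hk$, make three replacements on these cells:

- replace $\mu$ by $|\mathcal E'(Y)|$ times Lebesgue measure;
- replace $f_n$ by $S'(Y)b_n$;
- replace the dynamics by the frozen system with parameter $a(Y)$, using Lemma 4.2(c).

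Each costs $\tilde O(h)$. For every integer $u$, we have $\sum_{k_0}(\mathbf 1_{\{k_0+u\ge k\}}-\mathbf 1_{\{k_0\ge k\}})=u$. Hence
$$
\begin{aligned}
\mathcal J(k)&=|\mathcal E'(Y)|\,S'(Y)\,\bar{\mathbb E}_{a(Y)}\big[(b_0+\dots+b_{2n})b_n\big]+\tilde O(h)\\
&=|\mathcal E'(Y)|\,S'(Y)\,\Sigma(a(Y))+\tilde O(h).
\end{aligned}
$$
By (4.3), the leading term is $2\operatorname{sgn}\mathcal E'$. It does not depend on $k$, so it cancels. ∎

**Lemma 4.9.** *Let $n_1=\lfloor h^{-1/4}\rfloor$. For every long pair $\ell$ in a cell $k_*$ with $hk_*\in\mathcal Y_0$,*
$$
\mathbb E_\ell f_{n_1}=\tilde O(h^{1+1/32}).
$$

*Proof.* All cells below are within $O(n_1)$ of $k_*$, and so are inner. Put $Y=hk_*$, $a=a(Y)$, $m=n_1-3N$ and $L=\lfloor h^{-1/32}\rfloor$.

*Step 1: reduction to a small observable.* For $w=(k_0,\dots,k_N)$, define $A(w)=\mathbb E_{\ell^w}f_{2N}$. The pair $\ell^w$ is long, so Lemma 4.7 and (4.2) give
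$$
\sup_w|A(w)|=\tilde O(h). \tag{4.4}
$$
This bound includes sequences that cannot occur in the Verlet system. By Lemma 4.3 and (4.2),
$$
\mathbb E_\ell f_{n_1}=\mathbb E_\ell A(k_m,\dots,k_{m+N})+O(h^2). \tag{4.5}
$$

*Step 2: the average of $A$ over cells.* Define
$$
\bar A(k)=\bar{\mathbb E}_aA(k,\ k+b_0,\ \dots,\ k+b_0+\dots+b_{N-1}).
$$
By Proposition 3.2(iii), the normalized restriction of $\mu$ to a cell is a mixture of full pairs with constant curves. Lemma 4.3, followed by Lemma 4.2(c) and (4.4), gives for $|k-k_*|\le2b_*n_1$
$$
\int_{\{k_0=k\}}f_{3N}\,d\mu=\int_{\{k_0=k\}}A(k_0,\dots,k_N)\,d\mu+O(h^2)=|\mathcal E'(Y)|\,\bar A(k)+\tilde O(h^2n_1).
$$
By Lemma 4.8, for $|k-k_*|\le b_*n_1$ we obtain
$$
\frac1L\sum_{u=0}^{L-1}\bar A(k+u)=\tilde O(h/L+h^2n_1). \tag{4.6}
$$

*Step 3: the orbit performs this average.* We modify the law of $(k_m,b_m,\dots,b_{m+N-1})$ four times, recording the cost in total variation.

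1. After time $N$, use the frozen system with parameter $a$. By Lemma 4.2(c) and (4.2), this costs $O(hn_1^2)$.
2. Replace $k_m$ by $k_m+u$, where $u$ is independent and uniform on $\{0,\dots,L-1\}$. By Lemma 4.5(b) and (4.2), this costs $O(Ln_1^{-1/4})$.
3. Replace $k_m+u$ by $k_{m-N}+u$. Conditioning on the orbit shows that this costs at most $b_*N/L$.
4. Replace the increments from time $m$ onwards by an independent stationary sequence. By Lemma 4.5(a), applied from time $m-N$, and Lemma 4.1, this costs $O(h)$.

Under the resulting law, the mean of $A$ is an average of the quantities (4.6). Combining (4.4)–(4.6),
$$
\mathbb E_\ell f_{n_1}=\tilde O(h)\,\big(hn_1^2+Ln_1^{-1/4}+1/L\big)=\tilde O(h^{1+1/32}).\qquad∎
$$

**Proof of Theorem 3.1.** Put $\alpha(z)=1/D(\mathcal S^{-1}(z))$. For a smooth function $\chi$, define
$$
\Delta_n=\chi(Z_{n+1})-\chi(Z_n)-h^2\alpha(Z_n)\chi''(Z_n).
$$
Start from a long pair with $Y=hk_0\in\mathcal Y_0$, and take $n=n_1$. Taylor's formula gives
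$$
\chi(Z_{n+1})-\chi(Z_n)=h\chi'(Z_0)f_n+h^2\chi''(Z_0)\Big(\tfrac12f_n^2+\sum_{j<n}f_jf_n\Big)+O(h^3n_1^2).
$$
For $j<n-N$, condition at time $n-N$. Lemma 4.7 and (4.2) give $\mathbb E_\ell[f_jf_n]=\tilde O(h)$. For $n-N\le j\le n$, conditioning at time $j-N$ gives
$$
\mathbb E_\ell[f_jf_n]=S'(Y)^2\,\Gamma_{n-j}(a(Y))+\tilde O(hn_1).
$$
The bracket therefore has mean $\frac12S'(Y)^2\Sigma(a(Y))+\tilde O(hn_1)$. By (4.3), the leading term is $\alpha(Z_0)$. Together with Lemma 4.9, this yields
$$
\mathbb E_\ell\Delta_{n_1}=\tilde O(h^{2+1/32}). \tag{4.7}
$$

By Proposition 3.2(iv), we may start from a mixture of full pairs. Let $\mathcal F_n$ be generated by $\ell_0,\dots,\ell_n$, and let $\nu$ be the first $n$ with $hk_n\notin\mathcal Y_0$. Fix $t_0$. Take stopping times $\tau\le\tau'\le t_0h^{-2}$ and an $\mathcal F_\tau$-measurable variable $F$ with $|F|\le1$. We claim that, uniformly in these choices,
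$$
\mathbb E\Big[F\sum_{\tau\wedge\nu\le n<\tau'\wedge\nu}\Delta_n\Big]\to0. \tag{4.8}
$$
Replacing each $\Delta_n$ by $\Delta_{n+n_1}$ changes the sum by $O(hn_1)$. The factor $F\mathbf 1_{\{\tau\le n<\tau'\wedge\nu\}}$ is $\mathcal F_n$-measurable, and $\ell_n$ is long except with probability $O(\theta^N)$. Applying (4.7) conditionally to each of the $O(h^{-2})$ terms proves (4.8).

Taking $\chi(z)=z$ and $\chi(z)=z^2$ gives
$$
\mathbb E(Z_{\tau'\wedge\nu}-Z_{\tau\wedge\nu})^2\le Ch^2\,\mathbb E(\tau'-\tau)+o(1).
$$
Thus the bounded processes $Z_{\lfloor t/h^2\rfloor\wedge\nu}$ have increments that tend to zero in probability over vanishing intervals starting at bounded stopping times. By Aldous's criterion [1], they are tight. Their jumps are $O(h)$, so their limits are continuous.

Let $(Z,\nu_\infty)$ be a joint limit point of this process and $h^2\nu\in[0,\infty]$. By (4.8), $Z$ is a martingale with quadratic variation $2\int_0^{t\wedge\nu_\infty}\alpha(Z)\,ds$. If $\nu_\infty$ is finite, then $Z(\nu_\infty)$ is an endpoint of $S(\mathcal Y_0)$. Until it first reaches an endpoint, $Z$ therefore solves $dZ=\sqrt{2\alpha(Z)}\,dW$, which determines its law up to that time.

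Finally, we return to the steps of the method. If grid state $i$ belongs to flight $n\le\nu$, then
$$
h^3i=h^2\sum_{j<n}hk_j+O(h^2),\qquad H_i=\mathcal S^{-1}(Z_n)+O(h).
$$
The clock $h^2\sum_{j<t/h^2}hk_j$ converges, jointly with $Z$, to $\int_0^tT(\mathcal S^{-1}(Z))\,ds$. Its rate is bounded above and away from zero. Changing time by its inverse preserves convergence and gives (3.3).

The limit is a nondegenerate diffusion in its natural scale, so it crosses an endpoint of $J_0$ immediately after reaching it. Stopping on exit from $J_0$ is thus almost surely a continuous operation at the limit path, and the theorem follows. ∎

### 4.2 Proof of Theorem 3.2

We construct orbits whose increments all equal $b$. Put $Y_n=h(k_0+bn)$, and regard $K=a-2$ as a function of $Y$. At most $C/h$ values of $n\ge0$ have $Y_n\in\mathcal Y$. For these, consider the recursion given by (3.4):
$$
x_{n+1}=a(Y_n)x_n-x_{n-1}-b+h\,e_b(Y_n,x_{n-1},x_n)+O(h^2). \tag{4.9}
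$$
By Proposition 3.2(ii), a solution is a numerical orbit as long as its phases remain in $\mathbb I$.

Define
$$
\zeta(Y)=\frac b{K}-\frac hK\,e_b\Big(Y,\frac bK,\frac bK\Big).
$$
Since $\zeta(Y_{n+1})+\zeta(Y_{n-1})=2\zeta(Y_n)+O(h^2)$, the sequence $\zeta(Y_n)$ satisfies (4.9) with residual $O(h^2)$. Since $|K|>2$ on $\mathcal Y$, it stays a fixed distance inside $\mathbb I$. The differences $u_n=x_n-\zeta(Y_n)$ satisfy
$$
u_{n+1}=a(Y_n)u_n-u_{n-1}+O\big(h|u_n|+h|u_{n-1}|+h^2\big).
$$

The quadratic form $x^2-axy+y^2$ is invariant under $(y,x)\mapsto(x,ax-y)$. It is uniformly positive definite, because $|a|<2$ on $\mathcal Y$. Put
$$
r_n^2=u_n^2-a(Y_n)u_nu_{n-1}+u_{n-1}^2.
$$
As $a(Y_{n+1})-a(Y_n)=O(h)$, we obtain $r_{n+1}\le(1+Ch)r_n+Ch^2$. Hence $r_n\le C(r_0+h)$ throughout.

If $r_0$ is below a sufficiently small fixed constant, induction shows that the phases stay in $\mathbb I$ until $Y_n$ leaves $\mathcal Y$. This condition on $r_0$ holds on a fixed positive fraction of each square. By Proposition 3.2(iv), it has probability at least some $p_*>0$ for small $h$.

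On this event, let grid state $i$ belong to flight $n$. Then $T(H_i)=Y_n+O(h)$ and $ih=\sum_{j<n}Y_j+O(1)$. Therefore
$$
Y_n^2-Y_0^2=2bh\sum_{j<n}Y_j+nh^2=2b\,h^2i+O(h),
$$
which proves the theorem. ∎

## 5 Conclusions

A single wall can destroy the long-time energy conservation of the Störmer–Verlet method, even when the exact motion is periodic. For one degree of freedom and initial states with a density, the energy converges to an identified diffusion on the time scale $h^{-2}$ where $|K+2|>5/2$. Where $-4<K<-2$, the collision phases of a positive fraction of orbits lock away from the middle of the step, and the energy changes by order one on the time scale $h^{-1}$. A second-order mean error over finite times therefore does not determine the long-time behaviour.

The theorems do not cover $K\in[-\frac92,-4]\cup[-2,\frac12]$. We expect Theorem 3.1 to hold throughout the hyperbolic range $|K+2|>2$, but Lemmas 4.1 and 4.4 use expansion by a factor greater than two. Theorem 3.2 does not describe the orbits outside the two families constructed. For several interacting degrees of freedom, such as a hard-sphere fluid, a diffusion limit remains open.
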